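\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{DS}{Darmois--Skitovich Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\An}{\mathbf{An}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}

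\title{A Short Proof of the Graphical Criteria\\ for the Generalized Independent Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Xie et al.\ (2024) that characterizes the Generalized Independent Noise (GIN) condition in linear non-Gaussian acyclic causal models. It states that $(\bZ,\bY)$ satisfies GIN exactly when there is a small set $\cS$ of choke points between $\bY$ and $\bZ$ obeying two rank conditions. We give a short proof that constructs $\cS$ by a single rule: starting from $\bY$, replace a redundant variable by its parents until no redundant variable remains. Apart from the Darmois--Skitovich theorem, only elementary linear algebra is used. In particular, the proof needs neither the Lindstr\"om--Gessel--Viennot lemma, nor Menger's theorem, nor the trek separation theorem. The published statement also has a clause on causal order. We show that this clause is not needed for sufficiency and is false as a necessary condition, and we prove it under a simple extra hypothesis. Every other assertion of the theorem is proved in full generality.
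\end{abstract}

\section{Introduction}

In a linear causal model with non-Gaussian noise, the independence of a regression residual from its regressors carries information about causal direction \citep{shimizu2011}. Latent confounders usually destroy this independence, but a suitable combination of measured variables may cancel their influence. This idea underlies the Triad condition \citep{cai2019} and its extension, the Generalized Independent Noise (GIN) condition \citep{xie2020}. GIN requires that the combinations $\omega\tp\bY$ that are uncorrelated with $\bZ$ be independent of $\bZ$ as well. The main theorem of \citet[Theorem~2]{xie2024} translates it into a condition on an arbitrary acyclic graph, and their method for learning latent hierarchies is built on that translation.

The hard direction is necessity, where a small set of vertices must be extracted from a linear dependence. The argument of \citet{xie2024} does not construct this set and is incomplete (see Appendix~\ref{app:diff}). The simplest complete route we know is that of \citet{dai2022}. They express independence through a submatrix of the mixing matrix and identify its generic rank with the size of a minimum vertex cut. This identification rests on two combinatorial theorems. The Lindstr\"om--Gessel--Viennot lemma turns minors into systems of disjoint paths \citep{lindstrom1973,gessel1985}, and the theorem of \citet{menger1927} turns disjoint paths into cuts. The same two results underlie the trek separation theorem \citep{sullivant2010} and the path-rank constraints recently used by \citet{dai2026}.

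The graphical criteria do not mention disjoint paths, so one may ask whether the cut can be read directly from the dependence. It can. Keep only the noise terms that reach $\bZ$, and suppose that some variable then becomes a linear combination of certain earlier ones. By rank faithfulness, it stays in their span when one of its incoming coefficients is changed. Hence each of its parents lies in that span too, and the parents may take its place. Our contributions are as follows.
\begin{itemize}
\item[1.] We turn this observation into a one-paragraph construction of the cut (Lemma~\ref{lem:basis}), which replaces both combinatorial theorems.
\item[2.] We deduce the graphical criteria, with the size bound and both rank conditions, for arbitrary acyclic graphs and possibly overlapping $\bY$ and $\bZ$ (Theorem~\ref{thm:main}).
\item[3.] We correct one clause of the published statement, which says that no member of $\bY\setminus\cS$ is an ancestor of a member of $\cS$. Our theorem has this clause only under an extra hypothesis, because it is false in general (Proposition~\ref{prop:counter}).
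\end{itemize}

Section~\ref{sec:background} fixes the model. Section~\ref{sec:gin} states the criteria and the counterexample, Section~\ref{sec:construct} describes the construction, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:diff} compares the argument with earlier ones, and Appendix~\ref{app:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Notation}

Let $\mathcal G$ be a directed acyclic graph on $\bV=\{V_1,\dots,V_n\}$, numbered so that parents precede their children, and put $\bV_{1:i}=\{V_1,\dots,V_i\}$. A single vertex counts as a path. We write $\Pa(\cdot)$ for parents and $\An(\cdot)$ for ancestors, so that $\bZ\subseteq\An(\bZ)$. Sets of variables are also treated as column vectors. The cross-covariance matrix of $\mathbf P$ and $\mathbf Q$ is $\Sig_{\mathbf P,\mathbf Q}$, and $\CI$ denotes statistical independence.

\subsection{Linear Non-Gaussian Acyclic Causal Model}

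The variables, any of which may be latent, satisfy
\begin{equation}\label{eq:sem}
V_i=\sum_{V_j\in\Pa(V_i)}b_{ij}V_j+\varepsilon_i ,
\end{equation}
where the noise terms $\varepsilon_i$ are mutually independent, centered and non-Gaussian, with finite positive variances. Every linear combination $U$ of the variables has a unique expansion in $\varepsilon_1,\dots,\varepsilon_n$. We say that $\varepsilon_i$ \emph{occurs} in $U$ if its coefficient there is non-zero. Note that $\varepsilon_i$ occurs in $V_i$ and in no earlier variable.

We make the same faithfulness assumption as \citet{xie2024}.

\begin{Definition}[Rank Faithfulness; \citealp{spirtes2013}]
The model is \emph{rank-faithful} if each rank constraint satisfied by its covariance matrix $\Sig$ is satisfied by all linear models on $\mathcal G$. That is, if $\Sig'$ arises from any other choice of edge coefficients and noise variances, then
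\begin{equation}\label{eq:rf}
\rank\Sig'_{\mathbf P,\mathbf Q}\le\rank\Sig_{\mathbf P,\mathbf Q}\qquad\text{for all }\mathbf P,\mathbf Q\subseteq\bV .
\end{equation}
\end{Definition}

An upper bound on rank is preserved under limits, so \eqref{eq:rf} also holds when some of the new coefficients or variances are zero.

\section{GIN Condition and Its Graphical Representation}\label{sec:gin}

Throughout, $\bY$ and $\bZ$ are fixed subsets of $\bV$, which may overlap.

\subsection{Generalized Independent Noise Condition}

\begin{Definition}[GIN Condition]\label{def:gin}
The pair $(\bZ,\bY)$ satisfies the \emph{GIN condition} if the equation $\omega\tp\Sig_{\bY,\bZ}=0$ has a non-zero solution, and $\omega\tp\bY\CI\bZ$ for every solution $\omega$.
\end{Definition}

\citet{xie2024} leave the quantifier on $\omega$ implicit, and we have made it explicit as in \citet[Definition~2]{dai2022}.\footnote{The criteria below require this reading. If $Y_1\to Z\leftarrow Y_2$ and $Y_3$ is isolated, then \emph{some} combination of $Y_1,Y_2,Y_3$ is independent of $Z$, but no single vertex is a choke point on the $\bY$ side.} The weaker reading, with ``some non-zero solution'' in place of ``every solution'', is characterized in Corollary~\ref{cor:tin}.

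\subsection{Graphical Criteria of GIN Condition}

A \emph{trek} between $Y\in\bY$ and $Z\in\bZ$ is a pair of directed paths from a common vertex, one to $Y$ and one to $Z$. The first, including its endpoints, is the \emph{$\bY$ side}. If the two paths share only their initial vertex, they form an \emph{active} (collider-free) \emph{path}.

\begin{Definition}[Side Choke-Point Set and t-Separation]
A set $\cS\subseteq\bV$ is a \emph{$\bY$-side choke-point set} if it meets the $\bY$ side of every active path between $\bY$ and $\bZ$. The pair $(\emptyset,\cS)$ \emph{t-separates} $\bZ$ from $\bY$ if $\cS$ meets the $\bY$ side of every trek between them.
\end{Definition}

Theorem~2 of \citet{xie2024} asserts that, under rank faithfulness, GIN is equivalent to the existence of a set $\cS$ with the following properties:
\begin{itemize}
\item[(C0)] $|\cS|\le\min(|\bY|-1,|\bZ|)$;
\item[(C1)] no member of $\bY\setminus\cS$ is an ancestor of a member of $\cS$;
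\item[(C2)] $\cS$ is a $\bY$-side choke-point set;
\item[(C3)] $\rank\Sig_{\cS,\bZ}=\rank\Sig_{\cS,\bY}=|\cS|$.
\end{itemize}
Their Theorem~3 has t-separation in place of (C2). By Lemma~\ref{lem:sep} below, the two versions say the same thing.

\begin{Theorem}[Graphical Criteria of GIN]\label{thm:main}
Assume rank faithfulness.
\begin{itemize}
\item[(a)] $(\bZ,\bY)$ satisfies the GIN condition if and only if some $\cS\subseteq\bV$ satisfies \textup{(C0)}, \textup{(C2)} and \textup{(C3)}.
\item[(b)] Suppose that each member of $\bY$ that is an ancestor of another member of $\bY$ lies in $\An(\bZ)$. Then the equivalence also holds with \textup{(C1)} added.
\end{itemize}
\end{Theorem}

The ``if'' part of (a) contains the published ``if'' part, since it does not assume (C1). The hypothesis of (b) holds, for instance, whenever $\bY$ consists of measured variables without children. It cannot be omitted.

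\begin{Proposition}[The Ordering Clause Is Not Necessary]\label{prop:counter}
Let $\bY=\{Y_1,Y_2,Y_3\}$ and $\bZ=\{Z_1,Z_2\}$, and let $\mathcal G$ be the graph on $\bY\cup\bZ\cup\{L\}$ with edges
\[
Z_1\to Y_1\to Y_2\to Y_3,\qquad Z_1\to Y_3,\qquad L\to Z_2\to Y_2,\qquad L\to Y_2 .
\]
There is a rank-faithful model on $\mathcal G$ in which $(\bZ,\bY)$ satisfies the GIN condition, although no set satisfies \textup{(C0)}, \textup{(C1)} and \textup{(C2)} together.
\end{Proposition}

In this model $\omega$ is unique up to scale and has no zero entry. The failure therefore does not depend on how Definition~\ref{def:gin} is read, and it persists if $\bY$ is required to be minimal.

\section{Constructing the Choke-Point Set}\label{sec:construct}

We first restate the graphical condition and the independence condition in terms of the set $\bA=\An(\bZ)$. We then give the construction that links them.

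\subsection{Cuts and Shared Parts}

\begin{Definition}[Cut and Shared Part]
A \emph{cut} is a set of vertices that meets every directed path from $\bA$ to $\bY$. The \emph{shared part} $\ol U$ of $U=\sum_i c_i\varepsilon_i$ is $\sum_{V_i\in\bA}c_i\varepsilon_i$. For $\bT\subseteq\bV$, we write $\ol\bT$ for the list of shared parts of the members of $\bT$, with repetitions retained.
\end{Definition}

\begin{Lemma}[Three Forms of Separation]\label{lem:sep}
The following are equivalent: $\cS$ is a cut; $(\emptyset,\cS)$ t-separates $\bZ$ from $\bY$; $\cS$ is a $\bY$-side choke-point set.
\end{Lemma}

\begin{Lemma}[Independence]\label{lem:ind}
Assume rank faithfulness, and let $U$ be a linear combination of the variables. Then $U\CI\bZ$ if and only if $\ol U=0$.
\end{Lemma}

These reformulations are not new. The use of cuts from $\An(\bZ)$ to $\bY$ is due to \citet{dai2022}, and Lemma~\ref{lem:ind} is essentially their Theorem~1. We prove both lemmas for completeness.

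\subsection{Replacing Redundant Variables by Their Parents}

\begin{Lemma}[A Cut That Is a Basis]\label{lem:basis}
\leavevmode
\begin{itemize}
\item[(a)] Every cut $\cS$ satisfies $\spn\ol\bY\subseteq\spn\ol\cS$.
\item[(b)] Under rank faithfulness, there is a cut $\cS\subseteq\An(\bY)$ such that $\ol\cS$ is a basis of $\spn\ol\bY$.
\end{itemize}
\end{Lemma}

Call a member of a set \emph{redundant} if its shared part is a linear combination of the shared parts of the earlier members. The cut in (b) is obtained from $\bY$ by replacing redundant members by their parents, one at a time, until none is left. When GIN holds, this cut is the set required in Theorem~\ref{thm:main}.

\begin{Example}
Consider the following part of Figure~2 of \citet{xie2024}. There is an edge $L_1\to L_2$; each of $L_3,X_1,X_2,X_3,X_4$ has parents $L_1$ and $L_2$; and $X_5$ has the single parent $L_3$. Order the variables as $L_1,L_2,L_3,X_1,\dots,X_5$, and take $\bZ=\{X_3,X_4\}$ and $\bY=\{X_1,X_2,X_5\}$. Then $\spn\ol\bY$ is the plane spanned by $L_1$ and $L_2$. Replacing the last member at each step gives
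\[
\{X_1,X_2,X_5\},\quad\{L_3,X_1,X_2\},\quad\{L_1,L_2,L_3,X_1\},\quad\{L_1,L_2,L_3\},\quad\{L_1,L_2\}.
\]
The set may grow along the way, but the span of its shared parts never changes.
\end{Example}

The same lemmas recover the graphical criterion of \citet{dai2022}.

\begin{Corollary}[Dimension of the Independent Combinations]\label{cor:tin}
Assume rank faithfulness, and let $k$ be the minimum size of a cut. Then $\{\omega:\omega\tp\bY\CI\bZ\}$ is a subspace of dimension $|\bY|-k$. In particular, it contains a non-zero vector if and only if some $\bY$-side choke-point set has fewer than $|\bY|$ elements.
\end{Corollary}

\section{Conclusion}\label{sec:conclusion}

The graphical criteria of GIN follow from the Darmois--Skitovich theorem and one replacement rule, which produces the choke-point set explicitly. The ordering clause (C1) should be removed from the general statement. This leaves intact every use of the criteria to show that GIN holds, and every use to show that GIN fails because (C0), (C2) and (C3) cannot be met. We have not re-examined the structure-learning algorithm of \citet{xie2024}. The replacement rule relies on a causal order, and it would be interesting to find a version for cyclic models.

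\appendix

\section{Differences from Previous Proofs}\label{app:diff}

\begin{itemize}
\item[1.] \emph{The original proof.} \citet{xie2024} prove sufficiency by decomposing both $\bY$ and $\bZ$ and applying a separate algebraic theorem. Our ``if'' part is a condensed form of the same idea. For necessity, they derive a contradiction from a proper subset of $\bY$ satisfying GIN, which the hypotheses do not exclude. Proposition~\ref{prop:counter} shows that excluding it would not rescue (C1).

\item[2.] \emph{The route through disjoint paths.} The equality of generic rank and minimum cut size is classical; see \citet{weaver2026} for recent linear generalizations. Its standard proof expands a determinant over path systems and cancels the intersecting systems by a sign-reversing involution. It then shows that the remaining terms do not cancel, and finally invokes Menger's theorem, which needs its own induction or augmenting-path argument. The proof of Lemma~\ref{lem:basis} replaces all of these steps. Because it returns a basis, the size bound and both rank conditions follow in a few lines. The classical route also yields disjoint paths, which ours does not and which the criteria do not need.

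\item[3.] \emph{Related ideas.} Reading a combinatorial obstruction from a dependence among generic vectors goes back at least to the treatment of distinct representatives by \citet{edmonds1967}. Representing each vertex by a generic combination of its neighbors is the basis of the linear representation of gammoids \citep{mason1972,lindstrom1973}. Lemma~\ref{lem:basis} is in the spirit of both. We do not know of an earlier appearance of the replacement argument itself.
\end{itemize}

\section{Proofs}\label{app:proofs}

We use one outside result, on which the earlier proofs also rely \citep{kagan1973}.

\begin{DS}
Let $e_1,\dots,e_n$ be independent, non-degenerate real random variables. If $\sum_i\alpha_ie_i\CI\sum_i\beta_ie_i$, then each $e_i$ with $\alpha_i\beta_i\neq0$ is Gaussian.
\end{DS}

We also record an elementary identity. Let $\bB\subseteq\bV$ contain the parents of all its members, and let $U^{\bB}$ denote $U$ with the noise terms of variables outside $\bB$ deleted. Thus $\ol U=U^{\bA}$. By \eqref{eq:sem}, the variables in $\bB$ span the same space as their noise terms, so $U$ is uncorrelated with $\bB$ exactly when $U^{\bB}=0$. Hence, for any edge coefficients and positive noise variances,
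\begin{equation}\label{eq:rank}
\rank\Sig_{\bT,\bB}=\dim\spn\{T^{\bB}:T\in\bT\}\qquad\text{for all }\bT\subseteq\bV .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sep}]
The $\bY$ side of a trek is a directed path from $\bA$ to $\bY$, and every active path is a trek. So the first statement implies the second, and the second implies the third. Now let $\cS$ be a $\bY$-side choke-point set. Given a directed path from $\bA$ to $\bY$, consider its final segment starting at its last vertex $V$ in $\bA$. A directed path from $V$ to $\bZ$ stays in $\bA$, so it meets the segment only at $V$. The segment is therefore the $\bY$ side of an active path, and it meets $\cS$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ind}]
If $\ol U=0$, then $U$ and $\bZ$ are functions of disjoint sets of noise terms, so $U\CI\bZ$. The converse follows from the Darmois--Skitovich theorem once we know that $\varepsilon_i$ occurs in $Z\in\bZ$ whenever $V_i$ is an ancestor of $Z$. The variables $\bV_{1:i-1}$ span the same space as $\varepsilon_1,\dots,\varepsilon_{i-1}$. So, by \eqref{eq:rank}, $\varepsilon_i$ occurs in $Z$ exactly when the $i\times i$ matrix $\Sig_{\bV_{1:i-1}\cup\{Z\},\,\bV_{1:i}}$ has rank $i$. If all edge coefficients equal $1$, then $\varepsilon_i$ does occur in $Z$, because nothing can cancel. By \eqref{eq:rf}, the rank is $i$ in the given model as well.
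\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:basis}]
(a) Expand a member of $\bY$ by repeated use of \eqref{eq:sem}, never expanding a member of $\cS$. Each expanded variable has a directed path to $\bY$ that avoids $\cS$, so it lies outside $\bA$. The result is a combination of $\cS$ and of noise terms of variables outside $\bA$. Now take shared parts.

(b) We maintain a cut $\cS\subseteq\An(\bY)$ with $\spn\ol\cS=\spn\ol\bY$, starting from $\cS=\bY$. If $\ol\cS$ is linearly dependent, then some $V_i\in\cS$ satisfies
\[
\ol{V_i}\in\spn\ol\bT,\qquad\text{where }\bT=\cS\cap\bV_{1:i-1}.
\]
Here $V_i\notin\bA$, since otherwise $\varepsilon_i$ would occur in $\ol{V_i}$ but in no member of $\ol\bT$. Let $V_j$ be any parent of $V_i$, and let $\Sig'$ be the covariance matrix obtained by increasing $b_{ij}$ by $1$. This change fixes $\bT$ and turns $V_i$ into $V_i+V_j$. By \eqref{eq:rank} and \eqref{eq:rf},
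\[
\dim\spn\bigl(\ol\bT,\ \ol{V_i}+\ol{V_j}\bigr)=\rank\Sig'_{\bT\cup\{V_i\},\bA}\le\rank\Sig_{\bT\cup\{V_i\},\bA}=\dim\spn\ol\bT .
\]
Hence $\ol{V_j}\in\spn\ol\bT$. Replacing $\cS$ by $(\cS\setminus\{V_i\})\cup\Pa(V_i)$ therefore leaves $\spn\ol\cS$ unchanged. The new set lies in $\An(\bY)$. It is a cut, because a directed path from $\bA$ that contains $V_i\notin\bA$ also contains a parent of $V_i$. Each replacement lowers $\sum_{V_m\in\cS}2^m$, so the process stops, and then $\ol\cS$ is linearly independent.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sep}, (C2) says that $\cS$ is a cut. Since $\Cov(U,\bZ)=\Cov(\ol U,\bZ)$ for every $U$, any set $\cS$ and any vectors $\omega,\lambda$ satisfy
\begin{equation}\label{eq:transfer}
\omega\tp\ol\bY=\lambda\tp\ol\cS\quad\Longrightarrow\quad\omega\tp\Sig_{\bY,\bZ}=\lambda\tp\Sig_{\cS,\bZ}.
\end{equation}

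\emph{The ``if'' part.} Lemma~\ref{lem:basis}(a) and (C0) give $\dim\spn\ol\bY\le|\cS|<|\bY|$. So some $\omega\ne0$ has $\omega\tp\ol\bY=0$, and thus solves $\omega\tp\Sig_{\bY,\bZ}=0$. Given any solution $\omega$, write $\omega\tp\ol\bY=\lambda\tp\ol\cS$ by Lemma~\ref{lem:basis}(a). Then $\lambda\tp\Sig_{\cS,\bZ}=0$ by \eqref{eq:transfer}, so $\lambda=0$ by (C3). Hence $\omega\tp\bY\CI\bZ$ by Lemma~\ref{lem:ind}.

\emph{The ``only-if'' part.} Let $\cS$ be the cut of Lemma~\ref{lem:basis}(b). By GIN and Lemma~\ref{lem:ind}, every solution of $\omega\tp\Sig_{\bY,\bZ}=0$ has $\omega\tp\ol\bY=0$. A non-zero solution exists, so $|\cS|=\dim\spn\ol\bY\le|\bY|-1$.

Suppose that $\lambda\tp\Sig_{\cS,\bZ}=0$, and write $\lambda\tp\ol\cS=\omega\tp\ol\bY$. By \eqref{eq:transfer}, $\omega$ is a solution, so $\lambda\tp\ol\cS=0$ and $\lambda=0$. Thus $\rank\Sig_{\cS,\bZ}=|\cS|$, which also gives $|\cS|\le|\bZ|$.

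Finally, set the noise variances outside $\bA$ to zero, so that $\Sig'_{\cS,\bY}=\Cov(\ol\cS,\ol\bY)$. If $\lambda\tp\Sig'_{\cS,\bY}=0$, then $\lambda\tp\ol\cS\in\spn\ol\bY$ is uncorrelated with itself, so $\lambda=0$. Thus $\Sig'_{\cS,\bY}$ has rank $|\cS|$, and by \eqref{eq:rf} so does $\Sig_{\cS,\bY}$. This proves (a).

\emph{Part (b).} It suffices to show that the same $\cS$ satisfies (C1). Suppose that $Y\in\bY\setminus\cS$ is an ancestor of a member of $\cS$. As $\cS\subseteq\An(\bY)$ and $\mathcal G$ is acyclic, $Y$ is an ancestor of another member of $\bY$. So $Y\in\bA$ by hypothesis. The one-vertex path $Y$ then runs from $\bA$ to $\bY$ and avoids the cut $\cS$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:counter}]
Each minor of $\Sig$ is a polynomial in the coefficients and noise variances. Choose positive parameters at which none of the finitely many non-zero polynomials among these vanishes. The model is then rank-faithful. Write
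\[
Y_1=aZ_1+\varepsilon_{Y_1},\qquad Y_3=bZ_1+cY_2+\varepsilon_{Y_3}.
\]
We have $\Cov(Y_1,Z_1)>0$, $\Cov(Y_1,Z_2)=0$ and $\Cov(Y_2,Z_2)>0$. So $\Sig_{\bY,\bZ}$ has rank $2$, and the solutions of $\omega\tp\Sig_{\bY,\bZ}=0$ form a line. For $\omega=(-b,-ac,a)\tp$,
\[
\omega\tp\bY=a\,\varepsilon_{Y_3}-b\,\varepsilon_{Y_1},
\]
which is independent of $\bZ$. This $\omega$ therefore spans the line, and GIN holds.

Now let $\cS$ satisfy (C0) and (C2), so that $|\cS|\le2$. The active paths
\[
Y_1\leftarrow Z_1,\qquad Y_3\leftarrow Z_1,\qquad Y_2\leftarrow Z_2,\qquad Y_2\leftarrow L\to Z_2
\]
force $\cS$ to meet each of $\{Y_1,Z_1\}$, $\{Y_3,Z_1\}$, $\{Y_2,Z_2\}$ and $\{Y_2,L\}$. The first two sets are disjoint from the last two, so one vertex must meet the first two and one the last two. Hence $\cS=\{Z_1,Y_2\}$. But $Y_1\in\bY\setminus\cS$ is a parent of $Y_2$, so (C1) fails.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:tin}]
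By Lemma~\ref{lem:ind}, the set in question is the kernel of $\omega\mapsto\omega\tp\ol\bY$. By Lemma~\ref{lem:basis}, the image of this map has dimension $k$. The last assertion follows from Lemma~\ref{lem:sep}.
\end{proof}

\end{document}
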